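\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\lpl}{LPL}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_T}
\newcommand{\Me}{\mathbb{M}_T}
\newcommand{\Fl}{\mathbb{F}_T}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Consistency and asymptotic normality of pseudolikelihood inference
for Gibbsian T-tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ki\^eu and Adamczyk-Chauvat defined a pseudolikelihood for Gibbsian
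T-tessellations and proved that the mean of its logarithm has a strict maximum
at the true parameter. They left open the behaviour of the estimator computed
from one tessellation of a large domain.

This paper treats that question. For every identifiable model defined by bounded
functions of the vertex angles, and at every parameter value, the estimator is
shown to be asymptotically normal with an explicit covariance matrix. Its error
is exponentially small in the diameter of the domain, and the pseudolikelihood
ratio has a chi-square limit. These conclusions persist when an unknown penalty
on cell areas is added.

In the second part, a law of large numbers is proved for the log-pseudolikelihood
of models with vertex and cell terms. It yields joint consistency in a model with
angle, length and area penalties. No extension of the models to the whole plane
is needed.
\end{abstract}

\tableofcontents

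\section{Introduction}

Gibbsian T-tessellations were introduced by Ki\^eu, Adamczyk-Chauvat, Monod and
Stoica \cite{KAMS}, and their existence rests on a bound due to Kahn
\cite{Kahn}. Their likelihood is intractable. As a substitute, Ki\^eu and
Adamczyk-Chauvat \cite{KA} built a pseudolikelihood from splits, merges and
flips. Their main result \cite[Proposition 3]{KA} states that, in an identifiable
hereditary model, the true parameter is the strict global maximum of the
\emph{mean} log-pseudolikelihood. The estimator itself was studied by simulation
in three models, called the CRTT, angle and area models. Asymptotics were
postponed until a whole-plane theory became available. Later work
\cite{AKKPS,AKPKS} relies on Monte Carlo maximum likelihood, which \cite{AKPKS}
initializes with the pseudolikelihood estimate. To our knowledge, consistency has
not been proved for any of these models.

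The purpose of this paper is to replace the statement about the mean by limit
theorems for a single observed tessellation. Such theorems are known for Gibbs
point processes \cite{JK,BCD}, lattice fields \cite{CJ} and dependent spins
\cite{Deb}. They use a fixed family of sites or boxes whose influence on each
other is controlled. A T-tessellation has no such structure: one flip may alter
arbitrarily many terms of the pseudolikelihood, and the number of cells need not
be of the order of the area.

Several of our tools are borrowed. Reading an estimating function as a Markov
generator applied to a statistic is an idea of Baddeley \cite{Bad}. Bounding the
variance of a pseudolikelihood score by reversibility follows Chatterjee
\cite{Cha}. The normal limit is obtained by Stein's method in its characteristic
function form, with a random normalization as in Comets and Jan\v{z}ura
\cite{CJ}. The new ingredients are the geometric estimates that make these tools
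applicable.

The results are stated in Section \ref{sec:setting}. Theorem \ref{th:clt}, proved
in Section \ref{sec:clt}, gives asymptotic normality. It covers all the parameters
of the three models simulated in \cite{KA}, except the coefficient of the area
penalty. Theorem \ref{th:lln}, proved in Section \ref{sec:lln}, deals with
consistency in a wider class. It covers that coefficient when a length penalty is
present. Appendices \ref{app:many} and \ref{app:few} give bounds on the number of
cells, and Appendix \ref{app:slender} describes the chords of a slender polygon.

\section{Pseudolikelihood in a growing domain}\label{sec:setting}

\subsection{Tessellations and models}

For a convex polygon $C$, let $a(C)$, $b(C)$, $d(C)$ and $k(C)$ be its area,
perimeter, diameter and number of corners. The domain $D$ runs through a sequence
of convex polygons with
\[
a(D)\geq1,\qquad k(D)\text{ bounded},\qquad L:=d(D)\to\infty .
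\]
Limits are taken along this sequence. The letters $c$ and $K$ denote positive
constants that may change from line to line. They may depend on the model and on
the true parameter, but not on the term $D$ of the sequence.

A T-tessellation $T$ of $D$ is a finite subdivision into convex cells in which
every vertex, apart from the corners of $D$, has three edges, two of them aligned.
Its segments, the maximal unions of aligned contiguous edges, lie on distinct
lines. Let $N$ be the number of cells, so that there are $N-1$ internal segments.
Put $u=\sum_Cb(C)$ and $a^2=\sum_Ca(C)^2$, with sums over the cells.

An end of an internal segment is called a \emph{junction}. That segment is the
\emph{stem} of the junction, and the segment or side of $D$ on which it ends is
the \emph{bar}. The \emph{degree} of an internal segment is the number of
junctions in its relative interior. The degrees add up to at most $2N$. Segments
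of degree $0$ are called non-blocking. An \emph{end edge} is an edge of an
internal segment that contains an end of this segment. There are three kinds of
\emph{moves}.
\begin{description}
\item[Split] A chord $s$ of a cell is added. Its length is denoted by $\ell(s)$.
\item[Merge] A segment of degree $0$ is deleted.
\item[Flip] An end edge $[v,w]$ of a segment of positive degree is deleted, where
$v$ is the end of the segment. The stem at $w$ is then extended across the next
cell. We call $w$ the \emph{pivot} and the new edge the \emph{ray}, and say that
the flip \emph{enters} that cell.
\end{description}
The sets of these moves are $\Sp$, $\Me$ and $\Fl$. Splits and merges are inverse
to each other. The inverse of a flip that shortens a segment is a flip that
extends it. The following elementary facts are used throughout.
\begin{itemize}
\item[(F1)] A junction is a corner of two cells. Hence
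$\sum_Ck(C)=4(N-1)+k(D)\leq KN$.
\item[(F2)] Merges and flips correspond one to one to end edges. Such a move
modifies the two cells along its edge, and the end of the segment is a corner of
both. Hence a cell takes part in at most one merge or flip per corner.
\item[(F3)] Two cells share at most one edge. By planarity, at most $3n$ merges
and flips have both their cells in a given family of $n$ cells.
\item[(F4)] At most two flips extend a given segment at a given end.
\end{itemize}

Let $dl$ be the invariant measure on lines, scaled so that the lines hitting $C$
have mass $b(C)/\pi\leq d(C)$. Summing over cells gives a measure $ds$ on $\Sp$
with
\[
\int ds=u/\pi\leq LN,\qquad \int\ell(s)\,ds=a(D)\leq L^2 .
\]
For a uniform chord of a polygon, oriented at random, each end is uniform on the
boundary, and the angle at each end has density $\frac12\sin\alpha$ on $(0,\pi)$.
A general move is denoted by $\omega$. The measure $d\omega$ equals $ds$ on splits
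and the counting measure on merges and flips. We write
$\Delta_\omega F=F(\omega T)-F(T)$.

The reference measure is
\[
\nu(E)=\sum_{n\geq0}\frac1{n!}\int
\#\{T\in E\text{ with supporting lines }l_1,\dots,l_n\}\;dl_1\cdots dl_n .
\]
Once normalized, it is the law of the completely random T-tessellation (CRTT).
Lines are in general position $\nu$-almost everywhere, which is assumed below. By
\cite[Theorem 2.2]{Kahn}, $\int e^{xN}d\nu<\infty$ for each $D$ and each real $x$.
This ensures that all the expectations below are finite.

\begin{definition}
A \emph{local statistic} is a map of the form
\[
t(T)=\sum_{\text{junctions }v}\varphi(v)+\sum_{\text{cells }C}\chi(C)\in\R^p,
\]
where $\varphi(v)$ is a bounded measurable function of the position of $v$ and of
the directions of its stem and bar, and $\chi$ is measurable with
$|\chi(C)|\leq K(1+d(C))^K$. It is a \emph{junction statistic} if $\chi=0$. A
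junction statistic is \emph{angular} if $\varphi(v)=\varphi(\alpha_v)$, where
$\alpha_v\in(0,\pi)$ is the counterclockwise angle from the line of the bar to the
line of the stem.
\end{definition}

We consider the exponential family
$P_\theta(dT)\propto\exp(\theta^\top t(T))\,\nu(dT)$ and observe
$T\sim P=P_{\theta^*}$. Put $t(\omega)=\Delta_\omega t$. The Papangelou intensity
under $P$ is $\lambda(\omega)=\exp(\theta^{*\top}t(\omega))$. Means per cell are
abbreviated as
\[
\av{X}=\E\,[X/N].
\]

\subsection{The pseudolikelihood and its gradient}

The log-pseudolikelihood of \cite{KA} is the concave function
\[
\lpl(\theta)=-\sum_{\omega\in\Me\cup\Fl}\theta^\top t(\omega)
-\int_{\Sp\cup\Fl}e^{\theta^\top t(\omega)}\,d\omega .
\]
Let $\rho(\omega)$ equal $\lambda(\omega)$ for a split, $1$ for a merge and
$1+\lambda(\omega)$ for a flip. The gradient at $\theta^*$ is
$U=-\int t(\omega)\rho(\omega)\,d\omega$, and
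\begin{equation}\label{eq:contrast}
\lpl(\theta^*)-\lpl(\theta)=\KL(\theta|T)-(\theta-\theta^*)^\top U,
\end{equation}
where
\[
\KL(\theta|T)=\int_{\Sp\cup\Fl}
\left(e^{(\theta-\theta^*)^\top t(\omega)}-1-(\theta-\theta^*)^\top t(\omega)\right)
\lambda(\omega)\,d\omega\geq0 .
\]

The Georgii--Nguyen--Zessin formulae \cite[Proposition 4]{KAMS} state that, for
measurable $\phi\geq0$,
\begin{align*}
\E\sum_{m\in\Me}\phi(m^{-1},mT)&=\E\int_{\Sp}\phi(s,T)\lambda(s)\,ds,\\
\E\sum_{f\in\Fl}\phi(f^{-1},fT)&=\E\sum_{f\in\Fl}\phi(f,T)\lambda(f).
\end{align*}
Call \emph{reversal} the map $(\omega,T)\mapsto(\omega^{-1},\omega T)$. It turns
$\lambda$ into $1/\lambda$ and changes $N$ by a factor of at most $2$. By the two
formulae, the measure
\[
Q(d\omega,dT)=\rho(\omega)\,d\omega\,P(dT)
\]
is invariant under reversal. If $g$ changes sign under reversal, it follows that
\begin{equation}\label{eq:ibp}
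-\int g(\omega,T)F(T)\,dQ=\frac12\int g(\omega,T)\,\Delta_\omega F\,dQ .
\end{equation}
In particular $\E U=0$. Taking means in \eqref{eq:contrast} then gives the
Kullback--Leibler identity on which the result of \cite{KA} is based.

\subsection{Main results}

For a convex polygon $C$, let $G(C)=\int t(s)t(s)^\top ds$, where the integral is
over the chords of $C$. The first condition is a uniform version, for slender
cells, of the strict concavity condition on splits in \cite{KA}.

\begin{condition}\label{c:slender}
There are $c,\delta>0$ such that the eigenvalues of $G(C)$ are at least $c\,d(C)$
whenever $a(C)\leq\delta\,d(C)^2$.
\end{condition}

\begin{theorem}\label{th:clt}
Let $t$ be a junction statistic satisfying Condition \ref{c:slender}. Consider the
densities proportional to
\[
\exp\left(\theta^\top t(T)-\gamma a^2(T)\right),\qquad
(\theta,\gamma)\in\R^p\times[0,\bar\gamma],
\]
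where either $\bar\gamma=0$ (no area term) or the true value $\gamma^*$ is
positive. Let $\theta^*\in\R^p$ be arbitrary. With probability tending to one,
$\lpl$ has a maximizer. For any measurable choice $(\hat\theta,\hat\gamma)$ of it,
put
$\hat H=\int_{\Sp\cup\Fl}t(\omega)t(\omega)^\top e^{\hat\theta^\top t(\omega)}d\omega$.
Then:
\begin{enumerate}
\item[(i)] $\hat H^{1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,I_p)$.
\item[(ii)] With probability tending to one, the eigenvalues of $\hat H$ lie in
$[cN,KN]$ and $N\geq e^{cL}$.
\item[(iii)] $2\left(\lpl(\hat\theta,\hat\gamma)-\max_\gamma\lpl(\theta^*,\gamma)\right)
\Rightarrow\chi^2_p$.
\end{enumerate}
For an angular statistic, Condition \ref{c:slender} holds as soon as the model is
identifiable, and
\begin{equation}\label{eq:explicit}
\sqrt{u}\,(\hat\theta-\theta^*)\Rightarrow\mathcal N\left(0,J(\theta^*)^{-1}\right),
\qquad
J(\theta)=\frac2\pi\int_0^\pi\varphi(\alpha)\varphi(\alpha)^\top
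e^{2\theta^\top\varphi(\alpha)}\sin\alpha\,d\alpha .
\end{equation}
\end{theorem}

For angular models the only hypothesis is thus the one made in \cite{KA}, and it
is obviously necessary. Note also that (i) and (iii) need no sandwich correction.

\begin{example}
The CRTT model corresponds to $\varphi=1/2$. If $N_0$ is the number of
non-blocking segments, then $\hat\theta=\log(\pi N_0/u)$ and $\hat H=N_0$. Hence
$\sqrt{N_0}\,(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,1)$. The angle model
corresponds to $\varphi(\alpha)=(1/2,-|\pi/2-\alpha|)^\top$, and
\eqref{eq:explicit} holds for every $\theta^*\in\R^2$.
\end{example}

\begin{example}
The area model corresponds to $\varphi=1/2$ and $\gamma^*>0$. The theorem gives
the limit law of the estimated intensity parameter. Under its hypotheses, $\gamma$
may have no consistent estimator at all. Indeed, if $a(D)=1$ then
$0\leq a^2\leq1$, so the likelihood ratio between two values of $\gamma$ stays
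bounded.
\end{example}

Now consider general local statistics. Fix a diameter of each cell. A
\emph{cross cut} is a split that crosses the middle third of this diameter at an
angle of at least $\pi/4$.

\begin{condition}\label{c:cut}
There is $c>0$ such that $\lambda(s)\geq c$ for every cross cut of a cell of
diameter at least $1$.
\end{condition}

\begin{condition}\label{c:info}
For every $\eta>0$ there are $R,c>0$ such that, for $L$ large enough, the
eigenvalues of $\sum_{C:\,d(C)\leq R}G(C)$ are at least $cN$ with probability at
least $1-\eta$.
\end{condition}

Condition \ref{c:cut} holds at every parameter value if $\chi$ is bounded. It
still holds after adding an area penalty $\gamma\geq0$, since splits decrease
$a^2$. This includes the fitted landscape models of \cite{AKKPS}.

\begin{theorem}\label{th:lln}
Let $t$ be a local statistic.
\begin{enumerate}
\item[(i)] Under Condition \ref{c:cut}, for every bounded $\Theta\subset\R^p$,
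\[
\E\sup_{\theta\in\Theta}\frac1N
\left|\lpl(\theta^*)-\lpl(\theta)-\KL(\theta|T)\right|\to0 .
\]
\item[(ii)] Under Conditions \ref{c:cut} and \ref{c:info}, $\lpl$ has a maximizer
$\hat\theta$ on $\R^p$ with probability tending to one, and
$\hat\theta\to\theta^*$ in probability.
\item[(iii)] Both conditions hold for the densities proportional to
\[
\exp\Big(\theta_1(N-1)-\theta_2\sum_v|\pi/2-\alpha_v|-\theta_3u-\theta_4a^2\Big)
\]
if $\theta_2^*\geq0$, $\theta_3^*>2e^{\theta_1^*}/\pi$, $\theta_4^*>0$ and
$a(D)/L^2$ is bounded away from zero.
\end{enumerate}
\end{theorem}

\subsection{Cell diameters}

Both proofs use the following moment bound.

\begin{lemma}\label{l:diam}
Under Condition \ref{c:cut}, $\av{\sum_Ck(C)(1+d(C))^r}\leq K_r$ for every
$r\geq0$. In particular $\av u\leq K$ and $\E[1/N]\leq K/L$.
\end{lemma}

\begin{proof}
Let a cross cut divide a cell $C$ of diameter $d$ into $A$ and $B$. Both pieces
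have diameter at least $d/3$. The piece $B$ contains the triangle formed by the
cut and one end of the diameter. This triangle has height at least $d/(3\sqrt2)$
and sides at most $d$, so its base angles exceed $1/5$. Therefore the exterior
angles of $A$ at the ends of the cut exceed $1/5$, and likewise for $B$. The
exterior angles of a cell add up to $2\pi$. By (F2), a cell thus takes part in at
most $32$ merges that undo a cross cut.

Put $\Phi(x)=\av{\sum_Ck(C)\,1\{d(C)\geq x\}}$. The cross cuts of $C$ have mass
$\sqrt2\,d/(3\pi)$, and $k(C)\leq k(A)+k(B)$. Integrate $(k(A)+k(B))/N$ with
respect to $Q$ over the cross cuts of cells of diameter at least $3x$, and
reverse. This gives
\[
cx\,\Phi(3x)\leq64\,\Phi(x),\qquad x\geq1 .
\]
Since $\Phi\leq K$ by (F1), we get $\Phi(3^n)\leq K^{n+1}3^{-n(n-1)/2}$, and the
moment bounds follow. Finally, $u\leq\pi\sum_Cd(C)$ and $L\leq\sum_Cd(C)$.
\end{proof}

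\section{Asymptotic normality for junction statistics}\label{sec:clt}

The hypotheses of Theorem \ref{th:clt} are in force in this section. In
particular Lemma \ref{l:diam} applies. The starting point is proved in Appendix
\ref{app:many}.

\begin{lemma}\label{l:many}
For $L$ large enough, $P(N\leq e^{cL})\leq\exp(-e^{cL})$. Hence
$L^r\E N^{-1/2}\to0$ for every $r$.
\end{lemma}

The cells are therefore far more numerous than the area of $D$ would suggest. We
shall deduce that most segments are non-blocking, that splits and merges
contribute a Gaussian term to the gradient, and that flips contribute a negligible
one.

\subsection{Reversal in the presence of the area term}

Put $\lambda_0(\omega)=\exp(\theta^{*\top}t(\omega))$, which omits the area term,
and define $\rho_0$ from $\lambda_0$ as $\rho$ was defined from $\lambda$. A move
deletes at most two junctions and creates at most two. So $t(\omega)$ is bounded,
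and $\lambda_0$ and $\rho_0$ lie in $[c,K]$. Let
\[
\kappa(\omega)=\min\left(1,e^{-\gamma^*\Delta_\omega a^2}\right),\qquad
Q_0(d\omega,dT)=\kappa(\omega)\rho_0(\omega)\,d\omega\,P(dT).
\]
Up to a constant, $Q_0$ is the measure $Q$ of the model without area term,
multiplied by $\min(e^{-\gamma^*a^2(T)},e^{-\gamma^*a^2(\omega T)})$. It is
therefore invariant under reversal and satisfies \eqref{eq:ibp}.

For splits, $\kappa=1$. A merge or flip of cells $A$ and $B$ increases $a^2$ by at
most $2a(A)a(B)$, and each pair of cells occurs at most once. Hence
\begin{equation}\label{eq:defect}
\int(\Delta_\omega a^2)_+\,d\omega\leq a(D)^2\leq L^4,\qquad
\int(1-\kappa(\omega))\,d\omega\leq KL^4 .
\end{equation}
If $0\leq\phi\leq L$, then
$\int\phi\,d\omega\leq K\int\phi\,\kappa\rho_0\,d\omega+KL^5$. The invariance of
$Q_0$ and Lemma \ref{l:many} give
\begin{equation}\label{eq:rev}
\av{\int\phi(\omega,T)\,d\omega}\leq
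K\av{\int\phi(\omega^{-1},\omega T)\,d\omega}+o(1).
\end{equation}

\subsection{Blocking segments are rare}

\begin{proposition}\label{p:rare}
Let $\Lambda$ be the total length of the end edges. Then $\av\Lambda\to0$ and
$\av{|\Fl|}\to0$.
\end{proposition}

\begin{proof}
Let $N_j$ and $\Lambda_j$ be the number and the total length of the segments of
degree $j$. Apply \eqref{eq:rev} with $\phi$ the length deleted by a merge:
\[
\av{\Lambda_0}\leq K\av{\int\ell(s)\,ds}+o(1)=K\av{a(D)}+o(1)\to0 .
\]
A segment of degree $j\geq1$ has an end edge that makes up at most half of its
length. The corresponding flip leaves a segment of degree $j-1$. By \eqref{eq:rev}
and (F4), $\av{\Lambda_j}\leq K\av{\Lambda_{j-1}}+o(1)$. Thus
$\av{\Lambda_j}\to0$ for every $j$.

The segments of degree above $j$ have at most $4N/j$ end edges. By (F2), the
squared lengths of the end edges add up to at most $\sum_Ck(C)d(C)^2$. The
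Cauchy--Schwarz inequality and Lemma \ref{l:diam} give
$\limsup\av\Lambda\leq K/\sqrt j$ for every $j$. This proves the first claim.

Let $N_0'$ be the number of non-blocking segments that some flip extends. By
\eqref{eq:rev} and (F4),
\[
\av{N_1}\leq K\av{N_0'}+o(1),\qquad
\av{N_j}\leq K\av{N_{j-1}}+o(1)\quad(j\geq2).
\]
A segment counted by $N_0'$ has an end at a pivot. After the segment is deleted,
this point lies on an end edge. The splits that end on an end edge have mass at
most $4\Lambda/\pi$. So \eqref{eq:rev} gives
$\av{N_0'}\leq K\av\Lambda+o(1)\to0$, and $\av{N_j}\to0$ for every $j\geq1$. The
second claim follows from $|\Fl|\leq2(N_1+\dots+N_j)+4N/j$.
\end{proof}

\subsection{The contribution of splits and merges}

For a junction statistic $g$, with increments $g(\omega)=\Delta_\omega g$, put
\[
S_g=-\sum_{m\in\Me}g(m)-\int_{\Sp}g(s)\lambda_0(s)\,ds .
\]
Let $S=S_t$ and $H=\int_{\Sp}t(s)t(s)^\top\lambda_0(s)\,ds$.

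A split $s$ creates one merge, with increment $-g(s)$. It suppresses the merges of
the non-blocking segments on which it ends, and leaves the other merges and their
increments unchanged. On each line that hits $s$, it replaces one split by two.
All other splits are unchanged. Therefore
\begin{equation}\label{eq:diff}
|\Delta_sS_g-g(s)|\leq Kr(s),\qquad |\Delta_sH|\leq K\ell(s),
\end{equation}
where $r(s)=\ell(s)+1\{s\text{ ends on an end edge}\}$. By Lemma \ref{l:many} and
Proposition \ref{p:rare},
\begin{equation}\label{eq:r}
\av{\int r(s)\,ds}\leq\av{a(D)+4\Lambda/\pi}\to0 .
\end{equation}
Inserting $\kappa(m)$ in the sum over merges changes $S_g$ by at most $KL^4$, by
\eqref{eq:defect}. Reversal then gives, for any $F$,
\begin{equation}\label{eq:stein}
\E[S_gF]=\E\int g(s)\lambda_0(s)\,\Delta_sF\,ds+O\left(L^4\E|F|\right).
\end{equation}

\begin{lemma}\label{l:H}
We have $\av{|S_g|^2}\leq K$. There is $c_0>0$ such that, with probability tending
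to one, $u$ and the eigenvalues of $H$ lie in $[c_0N,KN]$.
\end{lemma}

\begin{proof}
We may take $g$ scalar. For $F=S_g/N$ we have
$|\Delta_sF|\leq K(1+r(s))/N+|S_g|/N^2$. By \eqref{eq:stein}, \eqref{eq:r} and
Lemma \ref{l:diam},
\[
\av{S_g^2}\leq K+KL^4\av{|S_g|}\leq K+KL^4\av1^{1/2}\av{S_g^2}^{1/2}.
\]
Since $L^4\av1^{1/2}\to0$, the first claim follows.

For $g=N-1$, it yields $N_0-\int\lambda_0\,ds=O_P(\sqrt N)$. Proposition
\ref{p:rare} shows that $N_0/N\to1$ in probability. So $cN\leq u\leq KN$ with
probability tending to one. Clearly $|H|\leq Ku$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:fat}
\sum_{C:\ a(C)>\delta d(C)^2}d(C)\leq\sqrt{Na(D)/\delta}=o_P(N).
\end{equation}
As $\sum_Cd(C)\geq u/\pi$, Condition \ref{c:slender} gives the lower bound on $H$.
\end{proof}

Let $M=N^{-1/2}\zeta(H/N)$, where $\zeta(x)=\max(x,c_0)^{-1/2}$ is applied to the
eigenvalues. Then $0\leq MHM\leq I_p$, and $M=H^{-1/2}$ with probability tending
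to one.

\begin{proposition}\label{p:W}
The vector $W=MS$ converges in law to $\mathcal N(0,I_p)$.
\end{proposition}

\begin{proof}
A Lipschitz function, applied to symmetric matrices, is Lipschitz for the
Frobenius norm. By \eqref{eq:diff} and $|H|\leq KLN$, we have
$|\Delta_s(H/N)|\leq KL/N$. Thus $|M|\leq KN^{-1/2}$,
$|\Delta_sM|\leq KLN^{-3/2}$ and
\[
|\Delta_sW-Mt(s)|\leq Kr(s)N^{-1/2}+KL(1+|S|)N^{-3/2}.
\]
Fix a unit vector $y$, let $x$ vary in a bounded interval, and put
$F=My\,e^{ixy^\top W}$. For real $z$ and $z'$ we have
$|e^{i(z+z')}-1-iz|\leq|z'|+z^2/2$. Hence
\[
\Delta_sF=ix\left(y^\top Mt(s)\right)F
+O\left(r(s)N^{-1}+L|S|N^{-2}+LN^{-3/2}\right).
\]
Let $\psi(x)=\E e^{ixy^\top W}$, so that $\psi'(x)=i\E[S^\top F]$. By
\eqref{eq:stein} and $\int ds\leq LN$,
\[
\psi'(x)=-x\E\left[y^\top MHMy\;e^{ixy^\top W}\right]
+O\left(\av{\int r\,ds}+L^2\av{|S|}+L^4\E N^{-1/2}\right).
\]
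The remainder tends to zero by \eqref{eq:r}, Lemma \ref{l:many} and the bound
$\av{|S|}\leq K\av1^{1/2}$. Therefore $\psi'(x)+x\psi(x)\to0$ locally uniformly.
Since $\psi(0)=1$, it follows that $\psi(x)\to e^{-x^2/2}$.
\end{proof}

\subsection{The contribution of flips}

Flips are few, but each of them may alter many others. The next proof bounds the
number of interacting pairs.

\begin{proposition}\label{p:V}
Let $V=-\sum_{f\in\Fl}t(f)\rho_0(f)$. Then $\av{|V|^2}\to0$.
\end{proposition}

\begin{proof}
\emph{Reduction to crossings.} Let $\xi(f,T)$ be the number of flips of $T$ whose
ray crosses the ray of $f$. Call a flip of $T$ or of $fT$ \emph{near} $f$ if the
edge it deletes meets the edge deleted by $f$ or the ray of $f$. In each of the
two tessellations, at most six flips are near $f$.

The other flips of $T$ and of $fT$ correspond one to one, with the same deleted
edge and the same pivot. Two corresponding flips have the same increment unless
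their rays have different lengths. If the ray is shorter in $fT$, then in $T$ it
crosses the ray of $f$. If it is shorter in $T$, then in $fT$ it crosses the ray
of $f^{-1}$. Hence
\[
|\Delta_fV|\leq K\left(1+\xi(f,T)+\xi(f^{-1},fT)\right).
\]
Let $\tilde V=-\sum_ft(f)\kappa(f)\rho_0(f)$, so that $|V-\tilde V|\leq KL^4$.
Flips preserve $N$. Applying \eqref{eq:ibp} to $Q_0$, and reversing the last term
above, we get
\begin{equation}\label{eq:V}
\av{|V|^2}\leq\av{\tilde V^\top V}+KL^4\av{|V|}
\leq K\Big\langle|\Fl|+\sum_f\xi(f,T)\Big\rangle+o(1)\av{|V|^2}^{1/2}.
\end{equation}
It remains to show that $\av{\sum_f\xi(f,T)}\to0$.

\emph{Spans.} Let $f$ enter the cell $C$. Its ray divides the boundary of $C$ into
two closed arcs. For each arc, count the flips that enter $C$ and have their pivot
on that arc. The smaller count is the \emph{span} $\sigma(f)$. Choose an arc with
this count and call it the minor arc of $f$.

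We claim that at most $4j$ flips of span at most $j$ cross a given ray. The minor
arc of such a flip contains an end $z$ of the given ray. Consider those flips
whose pivot is reached from $z$ by moving clockwise along their minor arc. The one
with the farthest pivot has the pivots of all the others on its minor arc. So
there are at most $j$ of them. There are two ends and two orientations, which
proves the claim.

Call $f$ \emph{ordinary} if $\kappa(f)\geq1/2$. By \eqref{eq:defect}, at most
$KL^4$ flips are not ordinary. Let $\Sigma$ be the sum of the spans of the
ordinary flips. Charging each pair to a member with the larger span shows that at
most $4\Sigma$ pairs of ordinary flips cross. By the claim with $j=\sqrt N$, any
flip crosses at most $4\sqrt N+\Sigma/\sqrt N+KL^4$ others. Thus
\begin{equation}\label{eq:xi}
\sum_f\xi(f,T)\leq8\Sigma+KL^4\left(\sqrt N+\Sigma/\sqrt N+L^4\right).
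\end{equation}

\emph{Planarity.} Let $n(C)$ be the number of flips that enter $C$. Let $A'$ and
$B'$ be the cells of $fT$ on the two sides of the ray of $f$. They are the cells
modified by $f^{-1}$. The flips counted on one of the two arcs and not near $f$
enter $A'$ in $fT$, and those on the other arc enter $B'$. Hence
\[
\sigma(f)\leq6+\min\left(n(A'),n(B')\right).
\]
In any tessellation, if $A_f$ and $B_f$ denote the cells modified by $f$, (F3)
gives
\[
\sum_f\min\left(n(A_f),n(B_f)\right)\leq
\sum_{j\geq1}3\,\#\{C:n(C)\geq j\}=3|\Fl| .
\]
We have $\kappa\rho_0\geq c$ on ordinary flips, and flips preserve $N$. The
invariance of $Q_0$ therefore yields
\[
\E[\Sigma\mid N]\leq K\E\left[\,|\Fl|\mid N\right]\leq KN .
\]
So $\av\Sigma\to0$ by Proposition \ref{p:rare}, and
$L^4\langle\Sigma/\sqrt N\rangle\leq KL^4\E N^{-1/2}\to0$. Now \eqref{eq:xi},
Lemma \ref{l:many} and \eqref{eq:V} complete the proof.
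\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}

At $(\theta^*,0)$, the gradient of $\lpl$ with respect to $\theta$ is $S+V$. Its
Hessian is $-H+O(|\Fl|)=-H+o_P(N)$. For $\gamma=0$ and bounded $\theta$, the third
derivatives are $O(u+N)=O_P(N)$. By Lemma \ref{l:H} and Proposition \ref{p:V}, the
expansion
\begin{equation}\label{eq:lan}
\lpl(\theta^*+Mx,\gamma)-\lpl(\theta^*,\gamma)=x^\top W-|x|^2/2+o_P(1)
\end{equation}
holds at $\gamma=0$, uniformly for $x$ in compact sets.

Suppose that $\gamma^*>0$. We show that \eqref{eq:lan} holds uniformly in
$\gamma\in[0,\bar\gamma]$. Let $a_*$ be the largest cell area. Since
$\Delta_\omega a^2\geq-2a_*^2$, we have, for bounded $\theta$,
\begin{equation}\label{eq:gamma}
|\nabla_\theta\lpl(\theta,\gamma)-\nabla_\theta\lpl(\theta,0)|
\leq Ke^{2\bar\gamma a_*^2}\int|\Delta_\omega a^2|\,d\omega .
\end{equation}
Moves that decrease $a^2$ have $\kappa=1$. So \eqref{eq:defect} and the invariance
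of $Q_0$ give $\E\int|\Delta_\omega a^2|\,d\omega\leq KL^4$.

If $a_*\geq1$, consider the splits of a largest cell that leave at least a third
of its area on each side. In each direction, their positions fill an interval of
length at least $1/(3L)$. Their mass is thus at least $1/(3L)$, and they satisfy
$\lambda\geq c\exp(4\gamma^*a_*^2/9)$ and $|\Delta_sa^2|\geq4/9$. On the other
hand,
\[
\E\int\lambda(s)|\Delta_sa^2|\,ds=\E\sum_m\Delta_ma^2\leq L^4 .
\]
Hence $\E\exp(4\gamma^*a_*^2/9)\leq KL^5$. The right-hand side of
\eqref{eq:gamma} is therefore $O_P(L^K)=o_P(\sqrt N)$, as required.

The left-hand side of \eqref{eq:lan} is concave in $x$, and $W$ is tight. Fix
$\varepsilon>0$. With probability tending to one, and for all $\gamma$ at once,
its values on the sphere $|x-W|=\varepsilon$ are smaller than its value at $W$.
Then its maximum in $x$ is attained, and only inside that sphere. By continuity in
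$\gamma$, a joint maximizer exists, and
\[
M^{-1}(\hat\theta-\theta^*)=W+o_P(1),\qquad
\max_\theta\lpl(\theta,\gamma)=\lpl(\theta^*,\gamma)+|W|^2/2+o_P(1),
\]
uniformly in $\gamma$. Moreover $\hat H=H+o_P(N)$. Statements (i)--(iii) now follow
from Proposition \ref{p:W} and Lemmas \ref{l:many} and \ref{l:H}.

Finally, let $t$ be angular. If $y^\top\varphi=0$ almost everywhere on $(0,\pi)$,
then $y^\top t=0$ $\nu$-almost everywhere. So identifiability forces the
components of $\varphi$ to be linearly independent, and then $J(\theta)$ is
positive definite for every $\theta$. Lemma \ref{l:slender} of Appendix
\ref{app:slender}, at $\theta=0$, gives Condition \ref{c:slender}. The same lemma
at $\theta^*$, combined with \eqref{eq:fat} for arbitrarily small $\delta$, gives
$H/u\to J(\theta^*)$ in probability. This proves \eqref{eq:explicit}.\qed

\section{Consistency for local statistics}\label{sec:lln}

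In the first two subsections, $t$ is a local statistic and Condition \ref{c:cut}
holds. Let $d(\omega)$ be the diameter of the union of the cells modified by
$\omega$. Let $k(\omega)$ be the total number of corners of the cells that
$\omega$ deletes or creates. Both quantities are invariant under reversal, and
$|t(\omega)|\leq K(1+d(\omega))^K$.

Put $\bar Q=Q/N$. If $\phi\geq0$ is invariant under reversal, the
Georgii--Nguyen--Zessin formulae give
\begin{equation}\label{eq:sym}
\int\phi\,d\bar Q\leq3\Big\langle\sum_{\omega\in\Me\cup\Fl}\phi(\omega,T)\Big\rangle .
\end{equation}
By (F2) and Lemma \ref{l:diam}, it follows that
\begin{equation}\label{eq:dmom}
\int(1+d(\omega))^r\,d\bar Q\leq K_r,\qquad r\geq0 .
\end{equation}

\subsection{Cells with many corners}

\begin{lemma}\label{l:corners}
As $R\to\infty$, $\sup_D\bar Q(k(\omega)>R)\to0$.
\end{lemma}

\begin{proof}
Call a junction \emph{sharp} if the acute angle between its stem and its bar is at
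most $\varepsilon$. Let $X$ be the number of sharp junctions, and $X_j$ the number
of those whose stem has degree $j$. We first show that
\begin{equation}\label{eq:sharp}
\lim_{\varepsilon\to0}\sup_D\av X=0 .
\end{equation}
Fix $x\geq1$. Moves with $d(\omega)\leq x$ have $\rho\leq K_x$, and the others have
$\bar Q$-mass at most $K/x$ by \eqref{eq:dmom}. The splits that create a sharp
junction have $ds$-mass at most $K\varepsilon^2u$. Reversing the merges that delete
a sharp junction therefore gives
\[
\av{X_0}\leq K_x\varepsilon^2+K/x .
\]
Now let a sharp junction have a stem of degree $j\geq1$. The flip at the other end
of the stem keeps this junction and lowers the degree to $j-1$. As $\rho\geq1$ on
flips, reversal and (F4) give
\[
\av{X_j}\leq K_x\av{X_{j-1}}+K/x .
\]
Let $\varepsilon\to0$ and then $x\to\infty$. By induction,
$\sup_D\av{X_j}\to0$ for every $j$. Since $\sum_{i>j}X_i\leq4N/j$, this proves
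\eqref{eq:sharp}.

Take $R\geq4k(D)$ and $\varepsilon=8\pi/R$. A cell has at most $R/4$ corners with
exterior angle above $\varepsilon$, and at most $R/4$ corners of $D$. If
$k(C)>R$, at least half of the corners of $C$ are thus sharp junctions. So
$\sum_Ck(C)1\{k(C)>R\}\leq4X$. A merge or flip of $A$ and $B$ has
$k(\omega)\leq2(k(A)+k(B))$. By \eqref{eq:sym} and (F2),
$\bar Q(k(\omega)>4R)\leq12\av X$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lln}(i) and (ii)}

Let $g(\omega)=t(\omega)1\{d(\omega)\leq R,\ k(\omega)\leq R\}$, which changes sign
under reversal, and let $U_R=-\int g\rho\,d\omega$. By the Cauchy--Schwarz
inequality, \eqref{eq:dmom} and Lemma \ref{l:corners},
\[
\sup_D\av{|U-U_R|}\leq\sup_D\int|t(\omega)-g(\omega)|\,d\bar Q\to0
\quad\text{as }R\to\infty .
\]

A move and its increment are determined by the cells it modifies. This is clear
for a split. An edge between two cells gives a merge if both its endpoints are
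corners of both cells, and a flip if exactly one is. The junctions involved can be
read from these two cells.

The moves of a given cell contribute at most $K_R$ to $\int|g|\rho\,d\omega$. Any
move deletes at most two cells and creates at most two. Hence
$\int|g|\rho\,d\omega\leq K_RN$ and $|\Delta_\omega U_R|\leq K_R$, so that
$|\Delta_\omega(U_R/N^2)|\leq K_R/N^2$. By \eqref{eq:ibp} and Lemma \ref{l:diam},
\[
\E\frac{|U_R|^2}{N^2}=\frac12\int g^\top\Delta_\omega(U_R/N^2)\,dQ
\leq K_R\E\frac1N\to0 .
\]
Therefore $\av{|U|}\to0$, and (i) follows from \eqref{eq:contrast}.

Fix $\varepsilon,\eta>0$. On the event in Condition \ref{c:info}, the splits of the
cells of diameter at most $R$ have bounded increments and give
$\KL(\theta|T)\geq c'N$ on the sphere $|\theta-\theta^*|=\varepsilon$, where
$c'>0$ does not depend on $D$. By (i), $\lpl(\theta)<\lpl(\theta^*)$ on this sphere
with probability at least $1-\eta-o(1)$. Concavity gives (ii).\qed

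\subsection{Proof of Theorem \ref{th:lln}(iii)}

Consider a cross cut of length $\ell$ in a cell of diameter at least $1$. The
triangles in the proof of Lemma \ref{l:diam} show that both pieces have area at
least $\ell/9$. Thus
$\log\lambda\geq-K-2\theta_3^*\ell+2\theta_4^*\ell^2/81$, and Condition
\ref{c:cut} holds.

Next we show that $G(C)$ is positive definite for every convex polygon $C$.
Suppose that $y^\top t(s)=0$ for almost all chords. By continuity this holds for
all chords that avoid the corners. Take parallel chords cutting off one corner, at
a small distance $x$ from it. Their angles are constant, their length is
proportional to $x$, and the area cut off is proportional to $x^2$. So
$y^\top t(s)$ is a polynomial in $x$, and its coefficients of $x$ and $x^4$ give
$y_3=y_4=0$. If $y_2\neq0$, the two acute angles of a uniform chord have a constant
sum. This is impossible, since both have the density $\sin\alpha$ on $(0,\pi/2)$,
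which has no centre of symmetry. Hence $y=0$.

Up to translation, the convex polygons with $a(C)\geq\delta$ and
$k(C)+d(C)\leq R$ form a compact set for the Hausdorff distance. The map $G$ is
continuous on this set by dominated convergence, because the length, areas and
angles determined by almost any line converge with the polygon. Its eigenvalues
are thus bounded below there by a positive constant.

Fix $\eta>0$. By Lemma \ref{l:diam} and by Lemma \ref{l:few} of Appendix
\ref{app:few}, there is $x$ such that, with probability at least $1-\eta$,
\[
N\leq x\,a(D),\qquad \sum_C\left(k(C)+d(C)+a(C)^2\right)\leq xN .
\]
The cells of area at least $\delta=1/(2x)$ then cover at least half of $D$. By the
Cauchy--Schwarz inequality, there are at least $a(D)^2/(4xN)\geq N/(4x^3)$ of them.
At most $N/(8x^3)$ cells have $k(C)+d(C)>R=8x^4$. The remaining ones give
Condition \ref{c:info}.\qed

\section{Conclusion}

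The contrast property of \cite{KA} has been turned into limit theorems for one
observed tessellation. For junction statistics, the pseudolikelihood can
asymptotically be handled like an ordinary likelihood when building confidence
regions and tests of a given parameter value.

The exponential rate reflects a feature of the models: without a length penalty,
they produce exponentially many cells. A regular pattern of plots has only
$O(L^2)$ cells. This may account for the excess of cells observed in
\cite[Section 2.6]{KA} after fitting the CRTT to a landscape.

Some questions remain open. We have not bounded the speed of convergence to the
normal law, so its accuracy for a few hundred cells has still to be assessed. We do
not know whether the area coefficient can be estimated consistently in large
squares without a length penalty. The limit law in Theorem \ref{th:lln}(iii) is
also unknown.

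\appendix

\section{Junction models have exponentially many cells}\label{app:many}

We prove Lemma \ref{l:many} using long chords joined by short rungs. Kahn
\cite[Lemma 5.1]{Kahn} used this pattern to count tessellations on fixed lines.
The unnormalized density $h$ satisfies
$e^{-\gamma^*L^4}c^{N-1}\leq h\leq K^{N-1}$. Let $Z=\int h\,d\nu$.

The domain lies between the two perpendiculars at the ends of a diameter. Since
$a(D)\geq1$, it has a point at distance at least $1/(2L)$ from this diameter. By
convexity it contains, in suitable coordinates, the rectangle
$[0,L/2]\times[0,w]$ with $w=1/(4L)$.

For $i=1,\dots,m+1$, draw a chord of $D$ along a line whose ordinate stays within
$w/(3(m+2))$ of $iw/(m+2)$ over the abscissae $[-L,L]$. For each $i$, these lines
have mass at least $cm^{-2}L^{-3}$. The chords are disjoint and bound $m$ strips.

In each strip, and for each integer $0\leq j<\lfloor L/2\rfloor$, add either
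nothing or one rung across the strip. The line of the rung must cross both long
sides of the rectangle at abscissae in $(j,j+1)$. These lines have mass at least
$c$, and the rungs are disjoint. Different choices give different tessellations,
so
\[
Z\geq e^{-\gamma^*L^4}\left(cm^{-2}L^{-3}\right)^{m+1}(1+c)^{m\lfloor L/2\rfloor}.
\]
With $c_1=\log(1+c)/20$ and $m=\lfloor e^{2c_1L}\rfloor$, this gives $Z\geq e^m$
for large $L$.

Given $j$ lines, each segment is determined by two out of at most $j+1$ points of
its line. Hence $\nu(N=j+1)\leq L^j(j+1)^{2j}$, and
\[
\int_{N\leq e^{c_1L}}h\,d\nu\leq\exp\left(KLe^{c_1L}\right)\leq e^{m/2}
\]
for large $L$. Thus $P(N\leq e^{c_1L})\leq e^{-m/2}$.\qed

\section{The number of cells under a length penalty}\label{app:few}

\begin{lemma}\label{l:few}
Under the hypotheses of Theorem \ref{th:lln}(iii), $\E N\leq Ka(D)$.
\end{lemma}

\begin{proof}
We use the one-pass construction of Arak, Clifford and Surgailis \cite{ACS}. Fix
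$z>0$ and sweep $D$ from left to right. Segments are born with intensity $z\,dl$ at
the point where a line $l$ enters $D$, and at each point where $l$ crosses a
segment being drawn. They grow to the right along their lines and stop at the
boundary. When two growing segments meet, a fair coin decides which one stops.

Each T-tessellation in general position arises from exactly one history. The
possible birth sites are the left ends of its splits, so they have total mass
$u/\pi$. If the history has $n\leq N-1$ collisions, its density with respect to
$\nu$ is $z^{N-1}2^{-n}e^{-zu/\pi}$. Finite histories have total probability at
most one. Hence
\[
\int(z/2)^{N-1}e^{-zu/\pi}\,d\nu\leq1 .
\]
Take $z=\pi\theta_3^*$ and $\varepsilon=\log(z/2)-\theta_1^*>0$. Let $h$ be the
unnormalized density and $Z=\int h\,d\nu$. Then
$\E e^{\varepsilon(N-1)}\leq1/Z$. By Jensen's inequality, it is enough to prove
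that $Z\geq e^{-KL^2}$.

Let $[y_0,y_1]$ be the range of ordinates of $D$. For each integer
$i\in[y_0+1,y_1-1]$, cut $D$ along a line whose ordinate stays within $1/4$ of $i$
over an interval of length $L$ containing the abscissae of $D$. There are at most
$L$ cuts, each chosen from a set of mass at least $c/L$. The resulting strips have
height at most $3$.

Cut each strip in the same way, with the axes exchanged and an interval of length
$3$. There are at most $L$ cuts per strip, each chosen from a set of mass at least
$c$. The tessellations obtained have at most $(L+1)^2$ cells, each of diameter at
most $5$, so that $h\geq e^{-KL^2}$ on them. Their $\nu$-mass is at least
$(c/L)^Lc^{L(L+1)}\geq e^{-KL^2}$.
\end{proof}

\section{Chords of a slender polygon}\label{app:slender}

\begin{lemma}\label{l:slender}
Let $t$ be angular and $\theta\in\R^p$. Along any sequence of convex polygons with
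$a(C)/d(C)^2\to0$,
\[
\frac1{b(C)}\int t(s)t(s)^\top e^{\theta^\top t(s)}\,ds\to J(\theta),
\]
where the integral is over the chords of $C$.
\end{lemma}

\begin{proof}
Let $\alpha_1$ and $\alpha_2$ be the angles at the ends of a uniform oriented
chord, so that $t(s)=\varphi(\alpha_1)+\varphi(\alpha_2)$. Let $\beta_1$ and
$\beta_2$ be the angles from a fixed diameter to the sides that carry these ends.
Then $\alpha_1-\alpha_2=\beta_2-\beta_1$ modulo $\pi$.

The width of $C$ perpendicular to the diameter is at most $2a(C)/d(C)$. The
integral of $|\sin\beta|$ along the boundary is twice this width. Each end is
uniform on the boundary and $b(C)\geq2d(C)$, so
$\E|\sin\beta_i|\leq2a(C)/d(C)^2$. Hence $\alpha_1-\alpha_2\to0$ modulo $\pi$, in
probability.

Both angles have the fixed density $\frac12\sin\alpha$. Approximating $\varphi$ in
$L^1$ of this law by continuous $\pi$-periodic functions shows that
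$\varphi(\alpha_1)-\varphi(\alpha_2)\to0$ in probability. Since $\varphi$ is
bounded, $t(s)$ may be replaced by $2\varphi(\alpha_1)$ in the limit. The chords
have total mass $b(C)/\pi$, which gives $J(\theta)$.
\end{proof}

\end{document}
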